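\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,fullpage,xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\muon}{\texttt{Muon}\xspace}
\DeclareMathOperator{\msign}{\mathsf{msign}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\TM}{\mathcal{T}}
\newcommand{\ks}{\kappa_{\star}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mN}{\bm{N}}
\newcommand{\mO}{\bm{O}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ve}{\bm{e}}

\begin{document}

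\title{Preconditioning without Alignment:\\ A Thue--Morse Law for Muon under Exponential Learning-Rate Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With exponentially decaying learning rates, momentum-free \muon is known to converge at a condition-number-free rate when its iterates are aligned with the eigenvectors of the problem. We determine what the same algorithm and schedule achieve without alignment. We study matrix least squares with a square or tall weight matrix, arbitrary data and an arbitrary initialization. If the learning rate starts large enough and decays by a factor $\rho$ per step, then \muon removes condition numbers up to about $1/\TM(\rho)$, where $\TM(\rho)=\prod_{k\ge 0}(1-\rho^{2^k})$ is the generating function of the Thue--Morse sequence. Beyond this threshold it can stall forever. For the best such schedule, the worst-case gradient norm after $T$ steps is $2^{-(1/2+o(1))\log_2^2 T}$, uniformly over dimensions and condition numbers. This is smaller than every power of $1/T$, whereas gradient descent and its accelerated variants cannot improve on $1/T^2$. At condition number $\kappa$, reducing the distance to the solution by a fixed factor takes $2^{(1+o(1))\sqrt{2\log_2\kappa}}$ steps. Random perturbations of the learning rates bring back a polynomial lower bound. The proof replaces spectral decoupling by a matrix-valued Lyapunov function, whose decrease is driven by a period-doubling cascade that the schedule creates by itself.
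\end{abstract}

\section{Introduction}

The \muon optimizer \citep{jordan} updates a weight matrix along the polar factor of its averaged gradient. A leading explanation for its success is that this operation preconditions the problem. \citet{ma} made the explanation rigorous for matrix factorization and for in-context learning with linear transformers: with exponentially decaying learning rates, the iteration complexity does not depend on the condition number. They asked whether the effect extends to matrix linear regression, the basic model of a linear layer. This paper answers that question for square and tall layers.

\subsection{Simplified \muon and prior theory}

Given inputs $\mX$ and targets $\mY$, consider
\begin{equation}\label{eq:problem}
\mathop{\text{minimize}}_{\mW\in\bR^{m\times n}}\quad f(\mW)=\tfrac12\|\mW\mX-\mY\|_{\mathrm F}^2,\qquad m\ge n .
\end{equation}
If $\mH=\mX\mX^\top$ and $\mW^\star$ is a minimizer, then $\nabla f(\mW)=(\mW-\mW^\star)\mH$. As in \citet{ma}, we study \emph{simplified} \muon, which has no momentum:
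\begin{equation}\label{eq:muon}
\mW_{t+1}=\mW_t-\eta_t\msign\big(\nabla f(\mW_t)\big),\qquad t=0,1,\dots
\end{equation}
Here $\msign(\mG)$ is a matrix with orthonormal columns nearest to $\mG$ in Frobenius norm. If $\mG$ is rank deficient, any nearest such matrix may be used. We also keep their family of learning rates,
\begin{equation}\label{eq:schedule}
\eta_t=C_\eta R\rho^t,\qquad C_\eta\ge1,\quad 1/2\le\rho<1,
\end{equation}
where $R$ is an upper bound on the spectral norm $\|\mW_0-\mW^\star\|$.

The analysis of \citet{ma} rests on alignment. Their initializations are zero, a multiple of an orthonormal matrix, or extremely small. The iterates then share singular vectors with the target, exactly or almost exactly, and the dynamics split into copies of the scalar recursion
\begin{equation}\label{eq:scalar}
x_{t+1}=|x_t-\eta_t|,
\end{equation}
in which no eigenvalue appears. The annealing argument of \citet{rhee} also starts from aligned weights. In (\ref{eq:problem}), this splitting requires $(\mW_0-\mW^\star)^\top(\mW_0-\mW^\star)$ to commute with $\mH$. That fails for generic data, even when $\mW_0=\bm 0$.

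Much less is known without alignment. Bounds based on smoothness \citep{shen} are polynomial in the inverse accuracy or in a condition number. \citet{davis} compare a single spectral step with a single gradient step. \citet{yang} prove linear convergence under exponential decay for sharp nonsmooth objectives that are nearly perfectly conditioned. On quadratics, \citet{gonon} show that constant learning rates do not converge, and their experiments indicate that conditioning alone does not predict whether \muon beats gradient descent.

\subsection{This paper: preconditioning without alignment}

We show that the schedule (\ref{eq:schedule}) has a \emph{critical condition number}
\begin{equation}\label{eq:kstar}
\ks\coloneqq\min\Big\{C_\eta,\ \frac1{\TM(\rho)}\Big\},\qquad
\TM(\rho)\coloneqq\prod_{k\ge0}\big(1-\rho^{2^k}\big)=1-\rho-\rho^2+\rho^3-\rho^4+\cdots .
\end{equation}
The signs in this series form the Thue--Morse sequence. As $\rho\to1$, the quantity $1/\TM(\rho)$ grows faster than every power of $1/(1-\rho)$. It is about $340$, $10^{8}$ and $10^{17}$ for $\rho=0.9$, $0.99$ and $0.999$. Our contributions are as follows; see also Table~\ref{tab}.

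\begin{itemize}
\item \emph{Convergence from every initialization.} In every dimension and for every $\mH$, the gradient follows the learning rate down to relative size $\ks^{-1+o(1)}$ (Theorem~\ref{thm:main}). For fixed $n$, the iterates converge linearly at rate $\rho$ whenever the condition number is below a constant multiple of $\ks$ (Theorem~\ref{thm:linear}).

\item \emph{A matching lower bound.} Above $\ks$, up to lower-order factors, \muon can stall forever (Theorem~\ref{thm:lower}). This determines the complexity of the family (\ref{eq:schedule}), including the constant in the exponent (Corollary~\ref{cor}).

\item \emph{The role of the schedule.} The speedup over gradient methods is superpolynomial. It is lost if the learning rates are multiplied by independent random factors (Theorem~\ref{thm:jitter}).
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
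\begin{tabular}{l|c|c|c}
\toprule
algorithm and initialization & gradient after $T$ steps & iterations at given $\kappa$ & source\\
\midrule
gradient-span methods & $\Omega(T^{-2})$ & $\Omega(\sqrt\kappa)$ & classical\\
\muon with (\ref{eq:schedule}), aligned & $O(2^{-T})$ & $O(1)$ & argument of \citet{ma}\\
\muon with (\ref{eq:schedule}), arbitrary & $2^{-(1/2+o(1))\log^2T}$ & $2^{(1+o(1))\sqrt{2\log\kappa}}$ & Corollary~\ref{cor} (tight)\\
\muon, random prefactors, arbitrary & $\Omega(T^{-3})$ & $\Omega(\kappa^{1/3})$ & Theorem~\ref{thm:jitter}\\
\bottomrule
\end{tabular}
\caption{Worst-case performance on (\ref{eq:problem}). The second column is uniform over condition numbers. The third counts the iterations needed to reach distance $R/32$ from $\mW^\star$.}\label{tab}
\end{table}

\subsection{Additional related work}

Spectral descent goes back to \citet{carlson}. Recent case studies include associative memory \citep{li}, continuous-time low-rank factorization \citep{kang}, and stochastic least squares with power-law spectra \citep{paquette}.

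The scalar mechanism that we use is known. After rescaling, (\ref{eq:scalar}) with geometric steps is a tent map, and Lemma~\ref{lem:scalar} is a quantitative form of its classical period-doubling renormalization \citep{demelo}. \citet{cooper} showed that greedily chosen signs for a geometric series tend to the Thue--Morse sequence as $\rho\to1$. \citet{gunturk} discusses the decay of $\TM(\rho)$. \citet{bettin} proved that greedy signed harmonic sums of length $T$ approximate almost every real number to within $2^{-(1/2+o(1))\log_2^2T}$ infinitely often, with the same exponent as ours. What is new here is that these rare near-cancellations govern the noncommutative dynamics of \muon, both from above and from below.

Two further ingredients have classical counterparts. The decrease of the Frobenius norm in Lemma~\ref{lem:lyap} is a case of an inequality of \citet{araki}; we need a version in the semidefinite order. Appendix~\ref{app} uses the idea of cutting times from one-dimensional dynamics \citep{hofbauer}. Finally, a dyadic pattern of step sizes is built by hand into the silver schedule for gradient descent \citep{altschuler}. Here a dyadic pattern emerges from a monotone schedule.

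\subsection{Notation}

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\preceq$ for the semidefinite order, and $|\mA|=(\mA^\top\mA)^{1/2}$. The symbol $\log$ denotes the base-$2$ logarithm. We set $\lambda=\|\mH\|>0$ and, when $\mH$ is invertible, $\kappa=\lambda\|\mH^{-1}\|$. An \emph{instance} is a problem (\ref{eq:problem}) of any size $m\ge n$, together with an initialization satisfying $\|\mW_0-\mW^\star\|\le R$.

\section{Main results}

\subsection{Convergence guarantees for \muon}

Our main theorem makes no assumption on $\mH$, which may even be singular.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Suppose that $\ell\coloneqq\log\ks\ge2$. On every instance, simplified \muon (\ref{eq:muon}) with the schedule (\ref{eq:schedule}) satisfies
\begin{equation}
\|\nabla f(\mW_t)\|\le\lambda\big(3\eta_t+\varepsilon_\star R\big)\quad\text{for all }t\ge0,
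\qquad\text{where }\ \varepsilon_\star\coloneqq\frac{2^{C\ell^{2/3}\log\ell}}{\ks}=\ks^{-1+o(1)}.
\end{equation}
\end{theorem}

If the spectrum occupies a bounded number of scales, the floor $\varepsilon_\star$ disappears below the critical condition number.

\begin{theorem}\label{thm:linear}
For every integer $J\ge1$ there is $c_J>0$ with the following property. Suppose that $\mH$ is invertible and that its spectrum meets at most $J$ of the intervals $(2^{-g-1}\lambda,2^{-g}\lambda]$, $g=0,1,\dots$; this always holds with $J=n$. If $\kappa\le c_J\ks$, then simplified \muon with the schedule (\ref{eq:schedule}) satisfies
\begin{equation}
\|\mW_t-\mW^\star\|\le3C_\eta R\rho^t\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\subsection{A matching lower bound}

Both terms in the definition of $\ks$ are necessary.

\begin{theorem}\label{thm:lower}
Fix a schedule (\ref{eq:schedule}) and an integer $T\ge1$. For every $\kappa\ge2^{19}T^6(1-\rho)^{-2}\ks$ there is a $2\times2$ instance with condition number $\kappa$ on which
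\begin{equation}\label{eq:stall}
\|\mW_t-\mW^\star\|\ge\frac R{16}\qquad\text{and}\qquad\|\nabla f(\mW_t)\|\ge\frac{\lambda R}{16\kappa}
\end{equation}
for all $t\le T$. If $T\ge\frac1{1-\rho}\ln\frac{16C_\eta}{1-\rho}$, then (\ref{eq:stall}) holds for all $t\ge0$.
\end{theorem}

For example, take $C_\eta=1/\TM(\rho)$ and let $\rho\to1$. Then permanent stalling occurs at $\kappa=\ks^{1+o(1)}$, so the floor in Theorem~\ref{thm:main} and the threshold in Theorem~\ref{thm:linear} have the right exponent. Optimizing over the schedule gives the following.

\begin{corollary}\label{cor}
Consider simplified \muon with the schedules (\ref{eq:schedule}).
\begin{itemize}
\item[(a)] As $T\to\infty$,
\begin{equation}
\inf_{C_\eta,\rho}\ \sup_{\mathrm{instances}}\ \sup_{t\ge T}\ \frac{\|\nabla f(\mW_t)\|}{\lambda R}=2^{-(1/2+o(1))\log^2T}.
\end{equation}
\item[(b)] Let $T(\kappa)$ be the least $T$ for which some schedule guarantees $\|\mW_t-\mW^\star\|\le R/32$ for all $t\ge T$ on all instances with condition number at most $\kappa$. As $\kappa\to\infty$,
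\begin{equation}
T(\kappa)=2^{(1+o(1))\sqrt{2\log\kappa}} .
\end{equation}
\end{itemize}
\end{corollary}

Thus the dependence on $\kappa$ does not vanish without alignment, but it is smaller than every power of $\kappa$. Restarting the schedule every $T(\kappa)$ steps, with $R$ replaced by $R/32$, gives accuracy $\varepsilon R$ in $O(T(\kappa)\log(1/\varepsilon))$ iterations in every dimension.

\subsection{Comparisons with other optimizers and schedules}

Gradient descent with any learning rates, momentum methods and conjugate gradients all keep $\mW_T-\mW_0$ in the span of past gradients. Hence $\nabla f(\mW_T)=(\mW_0-\mW^\star)\mH\phi(\mH)$ for a polynomial $\phi$ of degree at most $T$ with $\phi(0)=1$. Take $\mW_0-\mW^\star=R\mI$, and let the eigenvalues of $\mH$ fill $[0,\lambda]$ densely enough. Markov's polynomial inequality then gives $\|\nabla f(\mW_T)\|=\Omega(\lambda R/T^2)$. The corresponding bound at condition number $\kappa$ is $\Omega(\sqrt\kappa)$ iterations \citep{nemirovsky}. Corollary~\ref{cor} therefore separates \muon superpolynomially from this entire class. Some condition on the shape is needed for such a separation, since for $m=1$ \muon is normalized gradient descent.

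For matrix factorization, \citet{ma} also use learning rates with independent uniform prefactors. On (\ref{eq:problem}), this small change destroys the superpolynomial rate.

\begin{theorem}\label{thm:jitter}
Let $\eta_t=\xi_t\bar\eta_t$, where $\{\bar\eta_t\}$ is deterministic, positive and non-increasing, and the $\xi_t$ are independent and uniform on $[1,1+\gamma]$ with $0<\gamma\le1$. For every $T\ge1$ and $\kappa\ge2^{16}T^3/\gamma$, there is a deterministic $2\times2$ instance with condition number $\kappa$ on which, with probability at least $0.99$, (\ref{eq:stall}) holds for all $t\le T$.
\end{theorem}

\subsection{Intuition}

\paragraph{Misaligned errors move only at rare times.}
The matrix $\mP_t=|\nabla f(\mW_t)|$ obeys the closed recursion $\mP_{t+1}=|\mP_t-\eta_t\mH|$. Every scalar orbit (\ref{eq:scalar}) gives a solution $x_t\mH$. Now let $\mH=\mathsf{diag}\{1,1/\kappa\}$, and add an off-diagonal entry of size $1/\kappa$ to this solution. The entry represents an error of order one in $\mW_t$, yet step $t$ changes it by a relative amount of only $O(1/(\kappa x_t))$. So the error survives unless the scalar orbit passes very close to zero while the learning rate is still large. With random prefactors this is unlikely.

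\paragraph{Exponential decay produces such times.}
If $x_t\le\eta_t$, then $x_{t+2}=|x_t-(1-\rho)\eta_t|$. Two steps thus act as one much shorter step, and these shorter steps again decay exponentially, with ratio $\rho^2$. By repetition, $2^k$ steps act as one step of size $\eta_t\prod_{j<k}(1-\rho^{2^j})$, until $\rho^{2^k}$ is about $1/2$. The orbit therefore visits a ladder of scales from $\eta_t$ down to $\TM(\rho)\eta_t$. Each scale removes error from the part of the spectrum that it matches. Consecutive scales are far apart, and the main work is to show that error cannot accumulate between them.

\section{Analysis of convergence (proofs of Theorems~\ref{thm:main} and~\ref{thm:linear})}

By rescaling, we assume from now on that $\lambda=R=1$. Step 1 describes the scalar orbit, and Step 2 compares the matrix dynamics with it. Step 3 turns the comparison into a scalar inequality for each dyadic band of the spectrum. Steps 4 and 5 solve these inequalities.

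\subsection{Step 1: period doubling in the scalar case}

Let $q_k=\rho^{2^k}$ and $w_k=\prod_{j<k}(1-q_j)$, so that $w_0=1$. Let $K\ge0$ be the unique integer with $1/2\le q_K<2^{-1/2}$. The function $s\mapsto1-q_K^{s}$ is concave and lies between $s/4$ and $s$ on $[0,1]$. Hence
\begin{equation}\label{eq:ratio}
2^{k-K-2}\le\frac{w_{k+1}}{w_k}=1-q_k\le2^{k-K},\qquad0\le k\le K .
\end{equation}
In particular $2^K\le1/(1-\rho)\le2^{K+2}$. Since $\TM(\rho)/w_K=\TM(q_K)\ge\TM(2^{-1/2})>0.1$, we obtain
\begin{equation}\label{eq:TM}
\frac{w_K}{10}\le\TM(\rho)\le w_K,\qquad
\log\frac1{\TM(\rho)}=\frac12\log^2\frac1{1-\rho}+O\Big(\log\frac1{1-\rho}\Big).
\end{equation}

We use a signed version of (\ref{eq:scalar}). Given $a_0\ge0$, define
\begin{equation}\label{eq:signed}
a_{t+1}=a_t-\sigma_t\eta_t,\qquad x_t=|a_t|,
\end{equation}
where $\sigma_t=1$ if $a_t\ge0$ and $\sigma_t=-1$ otherwise. Then $\{x_t\}$ obeys (\ref{eq:scalar}).

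\begin{lemma}\label{lem:scalar}
Use the schedule (\ref{eq:schedule}), and suppose that $a_0\le w_j\eta_0$ for some $0\le j\le K$.
\begin{itemize}
\item[(a)] If $k\le j$ and $2^k$ divides $t$, then $a_{t+2^k}=a_t-\sigma_tw_k\eta_t$ and $x_t\le w_k\eta_t/q_k\le2w_k\eta_t$.
\item[(b)] If $k<j$ and $2^{k+1}$ divides $t$, then $\sigma_{t+2^k}=-\sigma_t$ and $x_{t+2^k}=w_k\eta_t-x_t\ge0.4\,w_k\eta_t$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k=0$, the identity in (a) is (\ref{eq:signed}). The bound propagates because $x_t\le2\eta_t$ implies $x_{t+1}\le\eta_t=\eta_{t+1}/\rho$.

Assume (a) for some $k<j$. Let $t$ be a multiple of $2^{k+1}$ with $x_t\le w_{k+1}\eta_t/q_{k+1}$; this holds at $t=0$. Since $q_k\ge2^{-1/2}$,
\[
x_t\le\frac{1-q_k}{q_k^2}\,w_k\eta_t\le0.6\,w_k\eta_t .
\]
Part (a) at level $k$ now gives (b) at time $t$. A second application gives
\[
a_{t+2^{k+1}}=a_t-\sigma_tw_k\eta_t+\sigma_tw_kq_k\eta_t=a_t-\sigma_tw_{k+1}\eta_t .
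\]
As $x_t\le2w_{k+1}\eta_t$, it follows that $x_{t+2^{k+1}}\le w_{k+1}\eta_t=w_{k+1}\eta_{t+2^{k+1}}/q_{k+1}$. Induction on $t$, and then on $k$, completes the proof.
\end{proof}

\subsection{Step 2: a matrix-valued Lyapunov function}

Let $\mP_t=|\nabla f(\mW_t)|$. We measure its deviation from a scalar orbit by the symmetric matrix
\begin{equation}
\mD_t\coloneqq\sigma_t\mP_t-a_t\mH=\sigma_t(\mP_t-x_t\mH).
\end{equation}

\begin{lemma}\label{lem:lyap}
For any learning rates, any $a_0\ge0$ and all $t\ge1$,
\begin{equation}\label{eq:abs}
\mP_t=|\mP_{t-1}-\eta_{t-1}\mH|=|\mD_{t-1}+a_t\mH| .
\end{equation}
Moreover, with $\mA_t=x_t\mH+\sigma_t\mD_{t-1}$ and $\mN_t=|\mA_t|-\mA_t\succeq\bm0$,
\begin{equation}\label{eq:diss}
\mD_t=\mD_{t-1}+\sigma_t\mN_t,\qquad\mD_{t-1}^2-\mD_t^2=x_t(\mH\mN_t+\mN_t\mH).
\end{equation}
In particular, $\|\mD_t\|_{\mathrm F}$ is non-increasing.
\end{lemma}

\begin{proof}
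Let $\mG=\nabla f(\mW_{t-1})$ and $\mO=\msign(\mG)$. Since $\mO$ maximizes $\operatorname{tr}(\mO^\top\mG)$, it maps each right singular vector of $\mG$ with positive singular value to the corresponding left singular vector. So $\mG=\mO\mP_{t-1}$ and $\nabla f(\mW_t)=\mO(\mP_{t-1}-\eta_{t-1}\mH)$. The first identity in (\ref{eq:abs}) follows from $\mO^\top\mO=\mI$; this is where $m\ge n$ is used. The second follows from $\mD_{t-1}+a_t\mH=\sigma_{t-1}(\mP_{t-1}-\eta_{t-1}\mH)$.

Thus $\mP_t=|\mA_t|=\mA_t+\mN_t$, which is the first identity in (\ref{eq:diss}). For the second, expand $(\mD_{t-1}+a_t\mH)^2=\mP_t^2=(\mD_t+a_t\mH)^2$ and use $a_t\sigma_t=x_t$. Taking traces proves the last claim.
\end{proof}

The matrix $\mH\mN_t+\mN_t\mH$ need not be positive semidefinite. We recover monotonicity by solving a Lyapunov equation. For the rest of this section, take $a_0=0$, so that Lemma~\ref{lem:scalar} applies with $j=K$.

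Let $\mu_g=2^{-g}$. \emph{Band} $g$ is the span of the eigenvectors of $\mH$ with eigenvalues in $(\mu_g/2,\mu_g]$; trivial bands are ignored. Write $[\mA]_g$ for the compression of $\mA$ to band $g$. For a matrix $\mA$ acting on this band, the unique solution of $[\mH]_g\mV+\mV[\mH]_g=\mA$ is
\[
\mathcal L_g(\mA)=\int_0^\infty e^{-s[\mH]_g}\mA\,e^{-s[\mH]_g}\,\mathrm ds .
\]
The map $\mathcal L_g$ preserves the semidefinite order, and $\|\mA\|\le2\mu_g\|\mathcal L_g(\mA)\|\le2\|\mA\|$. Define
\begin{equation}
\mV_{g,t}\coloneqq\mathcal L_g\big([\mD_t^2]_g\big)\succeq\bm0,\qquad z_{g,t}\coloneqq\big(2\mu_g\|\mV_{g,t}\|\big)^{1/2}.
\end{equation}
Compressing (\ref{eq:diss}) to band $g$ gives the key identity
\begin{equation}\label{eq:V}
\mV_{g,t-1}-\mV_{g,t}=x_t[\mN_t]_g\succeq\bm0 .
\end{equation}
Hence $z_{g,t}$ is non-increasing in $t$. We also have
\begin{equation}\label{eq:z}
z_{g,t}\le\sqrt2\,\mu_g,\qquad\|\mD_t\|^2\le\sum_gz_{g,t}^2\le\frac83 .
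\end{equation}
The first bound follows from $\mD_0^2=\mP_0^2\preceq\mH^2$. For the second, note that $\mD_t$ vanishes on the kernel of $\mH$. So $\mD_t^2=\sum_g\mD_t\bm\Pi_g\mD_t$, where $\bm\Pi_g$ projects onto band $g$, and the $g$-th term has norm $\|[\mD_t^2]_g\|\le z_{g,t}^2$.

\subsection{Step 3: progress over one round}

A \emph{round} consists of $2^K$ steps starting at a multiple of $2^K$. Over a round, the learning rate is divided by a factor in $(\sqrt2,2]$. The numbers $\beta_{g,k}\coloneqq w_k\mu_g$ are the \emph{scales} of band $g$.

\begin{lemma}\label{lem:round}
Let $u_g$ and $u_g^+$ be the values of $z_{g,t}/\eta_t$ at the start and at the end of a round. Then $u_g^+\le2u_g$. Moreover, for all integers $r\ge1$ and $1\le k<K-2r$,
\begin{equation}\label{eq:round}
(u_g^+)^2\le640\,\Gamma\Big(\beta_{g,k}+\frac{u_g^2}{\beta_{g,k-1}}+\frac{u_g}{2^r}\Big),
\qquad\text{where }\ \Gamma=\Big(\sum_{g'}u_{g'}^2\Big)^{1/2}+2w_{K-2r}.
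\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from the monotonicity of $z_{g,t}$. Let $\eta$ be the learning rate at the start of the round, and put $z=u_g\eta$ and $b_k=\beta_{g,k}\eta$. Fix a unit vector $\vv$ in band $g$, and set
\[
h=\vv^\top\mH\vv\le\mu_g,\qquad y_t=\vv^\top\mD_t\vv,\qquad d_t=\mu_gx_t\,\vv^\top\mN_t\vv\ge0 .
\]
By (\ref{eq:V}), the sum of $d_t$ over the steps of the round is at most $z^2/2$.

\medskip\noindent\emph{(i) A large value of $|y_s|$ forces dissipation.}
Let $s$ be a multiple of $2^{k+1}$ in the round, and let $s'=s+2^k$. By (\ref{eq:diss}) and Lemma~\ref{lem:scalar}(b),
\[
\sum_{s<j\le s'}\mN_j\succeq\sigma_s(\mD_s-\mD_{s'})=\mP_s+\mP_{s'}-w_k\eta_s\mH\succeq\mP_s-w_k\eta\mH .
\]
Each $j\in(s,s']$ is an odd multiple of $2^i$ for some $i\le k$. Lemma~\ref{lem:scalar}(b) therefore gives $x_j\ge0.4\,w_i\eta/2\ge w_k\eta/5$, so $\vv^\top\mN_j\vv\le5d_j/b_k$. It also gives $x_s\mu_g\le b_k$. Since $|y_s|\le\max\{\vv^\top\mP_s\vv,x_sh\}$, we conclude that
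\begin{equation}\label{eq:i}
|y_s|\le b_k+\frac5{b_k}\sum_{s<j\le s'}d_j .
\end{equation}

\medskip\noindent\emph{(ii) The value $|y_t|$ cannot decrease without dissipation.}
By (\ref{eq:abs}), $\pm(\mD_{j-1}+a_j\mH)\preceq\mP_j$. Hence $|y_{j-1}+a_jh|\le\vv^\top\mP_j\vv=|y_j+a_jh|$. Squaring yields
\begin{equation}\label{eq:ii}
y_{j-1}^2-y_j^2\le2a_jh(y_j-y_{j-1})=2x_jh\,\vv^\top\mN_j\vv\le2d_j .
\end{equation}

\medskip\noindent\emph{(iii) Averaging over blocks.}
Split the round into $4^r$ blocks of length $2^{K-2r}$. Consider the block starting at time $t$, and let $\delta_t$ be the sum of $d_j$ over $t<j\le t+2^{K-2r}$. The block contains $2^{K-2r-k-1}$ disjoint windows $(s,s']$ as in (i). Apply (\ref{eq:i}) to the window with the smallest sum, and then sum (\ref{eq:ii}) over $t<j\le s$. This gives
\[
\vv^\top\mP_t\vv\le|y_t|+b_k\le2b_k+\frac{10\cdot2^{k+2r-K}\delta_t}{b_k}+\sqrt{2\delta_t}.
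\]
Let $\avg$ denote the average over the starting times of the blocks. We have $\avg\delta_t\le4^{-r}z^2/2$, and $b_k\ge2^{k-K-3}b_{k-1}$ by (\ref{eq:ratio}). Since $\vv$ was arbitrary, concavity of the square root gives
\begin{equation}\label{eq:iii}
\big\|\avg[\mP_t]_g\big\|\le2b_k+\frac{40z^2}{b_{k-1}}+\frac z{2^r}.
\end{equation}

\medskip\noindent\emph{(iv) Positivity controls the interaction between bands.}
At the start $t$ of a block, Lemma~\ref{lem:scalar}(a) gives $x_t\le2w_{K-2r}\eta\le\Gamma\eta$. With (\ref{eq:z}), this yields $\|\mP_t\|\le\|\mD_t\|+x_t\le\Gamma\eta$. As $\mP_t\succeq\bm0$, we have $\mP_t^2\preceq\Gamma\eta\mP_t$. Using $x_t\mu_g\le b_k$ once more, we obtain
\[
[\mD_t^2]_g\preceq2[\mP_t^2]_g+2x_t^2[\mH^2]_g\preceq2\Gamma\eta\big([\mP_t]_g+b_k\mI\big).
\]
By (\ref{eq:V}), the Lyapunov matrix at the end of the round is at most $\avg\mV_{g,t}=\mathcal L_g(\avg[\mD_t^2]_g)$. Hence the final value $z^+$ of $z_{g,t}$ satisfies
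\[
(z^+)^2\le2\big\|\avg[\mD_t^2]_g\big\|\le4\Gamma\eta\Big(3b_k+\frac{40z^2}{b_{k-1}}+\frac z{2^r}\Big),
\]
where the last step uses (\ref{eq:iii}). Since $u_g^+\le2z^+/\eta$, this proves (\ref{eq:round}).
\end{proof}

\paragraph{Choice of parameters.}
Both theorems use Lemma~\ref{lem:round} in the following way. Given $J\ge1$, set
\begin{equation}\label{eq:params}
B=640(\sqrt J+2),\qquad\Theta_0=2^{3r^2}/\ks,
\end{equation}
where $r$ is an integer with $2^r\ge8B$, so that $r\ge14$. Suppose that $\Theta_0\le1$. For $k_0=\max\{0,K-2r-1\}$, the bounds (\ref{eq:ratio}) and (\ref{eq:TM}) give
\[
8Bw_{k_0}\le2^r\cdot2^{(2r+1)(r+3)}\cdot10\,\TM(\rho)\le\Theta_0 .
\]
Since $w_0=1$, this forces $k_0=K-2r-1\ge1$. Therefore, whenever $\Theta_0\le\Theta\le\mu_g$, there is an index $1\le k<K-2r$ with
\begin{equation}\label{eq:k}
\beta_{g,k}\le\frac\Theta{8B}<\beta_{g,k-1}.
\end{equation}
We call $\Theta$ \emph{clear} for band $g$ if this index satisfies $\beta_{g,k-1}>8B\Theta$. By (\ref{eq:ratio}), the scales are well separated:
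\begin{equation}\label{eq:sep}
\beta_{g,k}\le4^{-r-1}\beta_{g,k-1},\qquad1\le k<K-2r .
\end{equation}

If $\Theta\ge\Theta_0$ and $\sum_{g'}u_{g'}^2\le J\Theta^2$, then (\ref{eq:round}) gives
\begin{equation}\label{eq:rec}
(u_g^+)^2\le B\Theta\Big(\beta_{g,k}+\frac{u_g^2}{\beta_{g,k-1}}+\frac{u_g}{2^r}\Big),\qquad1\le k<K-2r .
\end{equation}
Under the same hypotheses,
\begin{equation}\label{eq:clear}
u_g\le\Theta\ \text{ and }\ \Theta\text{ is clear for band }g\qquad\Longrightarrow\qquad u_g^+\le\Theta,
\end{equation}
because for the index in (\ref{eq:k}) each of the three terms in parentheses is at most $\Theta/(8B)$.

\subsection{Step 4: analysis for a bounded number of bands}

We prove Theorem~\ref{thm:linear}. Take $r=\lceil(J+1)\log(8B)\rceil$ and $c_J=2^{-3r^2-2r}$. The assumption $\kappa\le c_J\ks$ says that $4^r\Theta_0\le1/\kappa$. Consider the $J+1$ candidates $\Theta=\Theta_0(8B)^{2i}$, $0\le i\le J$. Each satisfies $\Theta\le1/(64B^2\kappa)$, which is less than $\mu_g$ for every band.

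The windows $(\Theta/(8B),8B\Theta]$ of these candidates are disjoint. Their union is an interval whose endpoints have ratio at most $4^r$. By (\ref{eq:sep}), each band has at most one scale $\beta_{g,k}$ with $k<K-2r$ in this union. There are at most $J$ bands, so some candidate $\Theta$ is clear for all of them.

At time $0$ we have $u_g\le\sqrt2/C_\eta\le\Theta$. By (\ref{eq:clear}), $u_g\le\Theta$ holds at the start of every round. Monotonicity of $z_{g,t}$ and (\ref{eq:z}) then give $\|\mD_t\|\le2\sqrt J\,\Theta\eta_t\le\eta_t/\kappa$ for all $t$. Therefore
\[
\|\mW_t-\mW^\star\|=\|\mP_t\mH^{-1}\|\le x_t+\kappa\|\mD_t\|\le3\eta_t,
\]
which proves Theorem~\ref{thm:linear}.

\subsection{Step 5: analysis for an arbitrary spectrum}

For a general $\mH$, there may be no threshold that is clear for all bands. We therefore let the threshold grow slowly. When it comes near a scale of some band, that band has already been pushed far below the threshold, and the threshold moves on before the band can catch up.

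By (\ref{eq:z}), we always have $\|\mP_t\|\le x_t+\|\mD_t\|\le2\eta_t+2$. After enlarging $C$, we may therefore assume that $\ell$ exceeds a large universal constant. Use (\ref{eq:params}) with $J=\ell+2$ and $r=\lceil\ell^{1/3}\rceil$. For large $\ell$ we have $\Theta_0\le1$ and $(8B)^{2/r}\le\sqrt2$, and in particular $2^r\ge8B$.

Let $t_0$ be the last multiple of $2^K$ with $\eta_{t_0}\ge\ks$, and put $t_i=t_0+i2^K$. Let $I$ be the last index with $\eta_{t_I}\ge2$. Then $\eta_{t_0}<2\ks$, so $I\le2\ell$; also $\eta_{t_I}<4$. Define
\[
\Theta_i=\Theta_0(8B)^{2i/r},\qquad u_g(i)=z_{g,t_i}/\eta_{t_i}.
\]
These choices give
\begin{equation}\label{eq:ThetaI}
\Theta_I\le2^{O(\ell^{2/3}\log\ell)}/\ks .
\end{equation}

Call band $g$ \emph{active} if $\mu_g\ge\Theta_I$. There are at most $\ell+1$ active bands. The sequence $\Theta_i\eta_{t_i}$ is non-increasing, so it is at least $2\Theta_I$ for $i\le I$. By (\ref{eq:z}),
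\begin{equation}\label{eq:tail}
\sum_{g\text{ inactive}}u_g(i)^2\le\frac{8\Theta_I^2}{3\eta_{t_i}^2}\le\Theta_i^2,\qquad0\le i\le I .
\end{equation}

\begin{lemma}\label{lem:moving}
For every active band $g$ and every $0\le i\le I$, we have $u_g(i)\le\Theta_i$.
\end{lemma}

\begin{proof}
At $i=0$ we have the stronger bound $u_g(0)\le\sqrt2/\ks\le2^{-r}\Theta_0$. Let $i\ge1$, and assume the claim for all $j<i$. Together with (\ref{eq:tail}), this gives $\sum_gu_g(j)^2\le J\Theta_j^2$ for $j<i$. Fix an active band $g$. If $\Theta_i$ is clear for $g$, apply (\ref{eq:clear}) with $\Theta=\Theta_i$ to the round starting at $t_{i-1}$.

Otherwise, let $k$ be the index in (\ref{eq:k}) for $\Theta=\Theta_i$. By (\ref{eq:sep}),
\[
\beta_{g,k-1}>\frac{\Theta_i}{8B},\qquad\beta_{g,k}\le4^{-r}\cdot8B\Theta_i .
\]
Put $\theta=2^{-r}\Theta_i$. For $j\le i-r$ we have $\Theta_j\le\Theta_i/(64B^2)$. Hence (\ref{eq:rec}), with $\Theta=\Theta_j$ and this $k$, gives
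\[
u_g(j+1)^2\le\frac{\theta^2}8+\frac{u_g(j)^2}8+\frac{\theta\,u_g(j)}{64B}.
\]
Since $u_g(0)\le\theta$, induction shows that $u_g(j)\le\theta$ for all $j\le\max\{0,i-r\}$. At most $r$ rounds remain, and each at most doubles $u_g$. Thus $u_g(i)\le2^r\theta=\Theta_i$.
\end{proof}

For $t\le t_I$, (\ref{eq:z}) gives $\|\mD_t\|\le2\le\eta_t$. For $t\ge t_I$, Lemma~\ref{lem:moving}, (\ref{eq:tail}) and (\ref{eq:ThetaI}) give
\[
\|\mD_t\|\le\Big(\sum_gz_{g,t_I}^2\Big)^{1/2}\le4\sqrt J\,\Theta_I\le\varepsilon_\star .
\]
Since $\|\nabla f(\mW_t)\|=\|\mP_t\|\le2\eta_t+\|\mD_t\|$, Theorem~\ref{thm:main} follows.

\begin{remark}
The predictions are also accurate, whatever the condition number. For $t\ge t_I$, the bound $z_{g,t}\le\min\{\sqrt2\mu_g,\varepsilon_\star\}$ gives
$\|(\mW_t-\mW^\star)\mX\|\le x_t+(\sum_g2z_{g,t}^2/\mu_g)^{1/2}\le2\eta_t+O(\sqrt{\varepsilon_\star})$.
\end{remark}

\section{Analysis for the lower bounds (proofs of Theorems~\ref{thm:lower} and~\ref{thm:jitter} and Corollary~\ref{cor})}

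We first show that a scalar orbit that avoids zero yields a hard matrix instance. We again take $\lambda=R=1$, and let $\ve_2=(0,1)^\top$.

\begin{lemma}\label{lem:hard}
Let $0\le x_0\le1/2$ and $\mu=1/\kappa\le1$. Consider the instance
\begin{equation}\label{eq:instance}
\mH=\begin{pmatrix}1&0\\0&\mu\end{pmatrix},\qquad
\mW_0-\mW^\star=x_0\mI+\frac14\begin{pmatrix}\mu&1\\ \mu&1\end{pmatrix},
\end{equation}
with any positive learning rates. Suppose that the orbit (\ref{eq:scalar}) satisfies $x_t\ge\tau>0$ for $1\le t\le S$, and that $\kappa\ge8S/\tau$. Then (\ref{eq:stall}) holds at every time $t$ with $\sum_{S\le s<t}\eta_s\le1/16$.
\end{lemma}

\begin{proof}
We have $\|\mW_0-\mW^\star\|\le1$. The initial gradient is positive semidefinite. With $a_0=x_0$, all four entries of $\mD_0$ equal $\mu/4$. By Lemma~\ref{lem:lyap}, $\|\mD_t\|_{\mathrm F}\le\mu/2$ for all $t$.

Let $1\le t\le S$. The $(1,1)$ entry of $\mA_t=x_t\mH+\sigma_t\mD_{t-1}$ is at least $\tau-\mu/2\ge\tau/2$. So $\mA_t$ has at most one negative eigenvalue. If it has none, then $\mN_t=\bm0$. Otherwise $\mN_t=2\nu\vv\vv^\top$, where $\mA_t\vv=-\nu\vv$, $\|\vv\|=1$ and $0<\nu\le\mu/2$. The first row of the eigenvalue equation gives
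\[
|v_1|\le\frac{|(\mA_t)_{12}|}{(\mA_t)_{11}+\nu}\le\frac\mu\tau .
\]
In both cases $|(\mN_t)_{12}|\le\mu^2/\tau$. By (\ref{eq:diss}), for all $t\le S$,
\[
|(\mP_t)_{12}|=|(\mD_t)_{12}|\ge\frac\mu4-\frac{S\mu^2}\tau\ge\frac\mu8 .
\]
Hence $\|(\mW_t-\mW^\star)\ve_2\|=\|\mP_t\ve_2\|/\mu\ge1/8$ for $t\le S$. Each later step $s$ changes this norm by at most $\eta_s$. Finally, $\|\nabla f(\mW_t)\|\ge\mu\|(\mW_t-\mW^\star)\ve_2\|$.
\end{proof}

The next lemma supplies such an orbit. It covers every pair $(C_\eta,\rho)$, however finely tuned, and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:orbit}
Use the schedule (\ref{eq:schedule}), and let $S\ge1$ satisfy $\eta_S\ge(1-\rho)/32$. There is $x_0\in[0,1/2]$ whose orbit (\ref{eq:scalar}) satisfies
\[
x_t\ge\frac{(1-\rho)^2}{2^{16}S^5\ks}\qquad\text{for all }t\le S .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S_0\ge1$ be the first time at which $\eta_t\le(1-\rho)/16$, and let $S=\min\{T,S_0\}$. Since $\rho\ge1/2$, we have $\eta_S\ge(1-\rho)/32$. Lemmas~\ref{lem:orbit} and~\ref{lem:hard} apply by the assumption on $\kappa$. If $S=S_0$, then $\sum_{s\ge S}\eta_s\le1/16$, and (\ref{eq:stall}) holds for all $t$. Otherwise $S=T$, and it holds for $t\le T$. The condition in the last sentence of the theorem implies $T\ge S_0$.
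\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jitter}]
Use (\ref{eq:instance}) with $x_0=1/2$. Let $S$ be the number of times $t<T$ with $\bar\eta_t>1/(32T)$. Then $\sum_{S\le s<T}\eta_s\le1/16$. For $1\le t\le S$, the variable $\eta_{t-1}$ is independent of $x_{t-1}$ and has density at most $32T/\gamma$. Hence $\mathbb P(x_t<\tau)\le64T\tau/\gamma$. With $\tau=\gamma/(6400T^2)$, a union bound shows that $x_t\ge\tau$ for all $1\le t\le S$ with probability at least $0.99$. Since $8S/\tau\le2^{16}T^3/\gamma$, Lemma~\ref{lem:hard} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bounds, take $1-\rho=(\log^3T)/T$ and $C_\eta=1/\TM(\rho)$. By (\ref{eq:TM}), $\log\ks=(1/2+o(1))\log^2T$. Moreover, $\eta_T\le\ks e^{-\log^3T}\le1/\ks$ for large $T$. Theorem~\ref{thm:main} gives the upper bound in (a). The upper bound in (b) follows from $\|\mW_t-\mW^\star\|\le\kappa\|\nabla f(\mW_t)\|$.

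For the lower bounds, fix a schedule and $T\ge2$. If $\rho>1-1/T$, then $\|\mW_{T+1}-\mW_T\|=\eta_T\ge1/4$. For $\mH=\mI$, both the error and the gradient then have norm at least $1/8$ at time $T$ or $T+1$. If $\rho\le1-1/T$, then $\ks\le1/\TM(1-1/T)$ because $\TM$ is decreasing. Theorem~\ref{thm:lower} therefore applies with
\[
\kappa=2^{19}T^8/\TM(1-1/T)=2^{(1/2+o(1))\log^2T}.
\]
The two inequalities in (\ref{eq:stall}), at time $T$, give the lower bounds in (b) and (a).
\end{proof}

\section{Discussion}

On square and tall least-squares problems, spectral orthogonalization preconditions without any alignment, and the learning-rate schedule determines by how much. Under exponential decay, the largest condition number that can be removed is essentially the smaller of $C_\eta$ and $1/\TM(\rho)$.

These results count iterations of an idealized method, with exact gradients, exact polar factors and no momentum. They also require a large initial learning rate, which Theorem~\ref{thm:lower} shows to be unavoidable in the worst case. In view of Theorem~\ref{thm:jitter}, we do not claim that the same cascade operates in noisy training. Two questions remain open.

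\begin{itemize}
\item \emph{Exact convergence in high dimension.} The constant in Theorem~\ref{thm:linear} depends on the number of bands. For general spectra, our linear convergence guarantee uses restarts. Does a single schedule converge exactly whenever $\kappa\le\ks^{1-o(1)}$, uniformly in the dimension?

\item \emph{Momentum and other curvature.} The closed recursion (\ref{eq:abs}) is lost with momentum, for wide layers, and when the curvature acts on both sides of $\mW$. It would be useful to know which of these settings still have a superpolynomial critical condition number.
\end{itemize}

\appendix

\section{Scalar orbits that avoid zero (proof of Lemma~\ref{lem:orbit})}\label{app}

\subsection{The case $w_KC_\eta\le1/2$}

Here $\ks=C_\eta$ by (\ref{eq:TM}). Let $k\le K$ be the least index with $w_kC_\eta\le1/2$. Then $k\ge1$ and $w_k\ge(1-\rho)w_{k-1}\ge(1-\rho)/(2\ks)$. Take $x_0=w_k\eta_0/(1+q_k)\le1/2$, and apply Lemma~\ref{lem:scalar} with $j=k$. Part (a) gives $x_t=w_k\eta_t/(1+q_k)$ at all multiples of $2^k$. Part (b) gives $x_t\ge0.4\,w_k\eta_t$ at all other times. Hence $x_t\ge0.4\,w_k\eta_S\ge(1-\rho)^2/(160\ks)$ for all $t\le S$.

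\subsection{The case $w_KC_\eta>1/2$}

Here $w_K\ge1/(2\ks)$. We find an interval of starting points that is never folded up to time $S$, and take its midpoint.

\paragraph{Step 1: folding times.}
Let $F^p(x)$ be the result of $p$ steps of (\ref{eq:scalar}) from $x$, with learning rates $1,\rho,\rho^2,\dots$. For $\delta>0$, let $p(\delta)$ be the least $p\ge1$ such that $F^p$ vanishes somewhere in $(0,\delta)$. Set $p(\delta)=\infty$ if there is no such $p$. The function $p(\cdot)$ is non-increasing.

For $j<p(\delta)$, the map $F^j$ is an isometry on $[0,\delta]$. For finite $p=p(\delta)$, we have $F^p(x)=|x-\zeta(p)|$ on $[0,\delta]$, where $\zeta(p)\in(0,\delta)$. As the least positive zero of $F^p$, the point $\zeta(p)$ depends only on $p$.

We claim that
\begin{equation}\label{eq:long}
\delta\le w_K/20\qquad\Longrightarrow\qquad\rho^{p(\delta)}\le0.36 .
\end{equation}
Indeed, a finite $p=p(\delta)$ satisfies $F^p(0)=\zeta(p)<w_K/20$. On the other hand, Lemma~\ref{lem:scalar} gives $F^{2^K}(0)=w_K$ and $F^{2^{K+1}}(0)=w_K(1-q_K)>w_K/20$. For all other $0<j<3\cdot2^K$, it gives $F^j(0)\ge0.4\,w_Kq_K^3\ge w_K/20$. So $p\ge3\cdot2^K$, and $\rho^p\le q_K^3<0.36$.

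\paragraph{Step 2: keeping the longer piece.}
Start at time $t_0=0$ with the interval $[0,L_0]$, where $L_0=w_K(1-\rho)/640$. Given the interval $[0,L_i]$ at time $t_i\le S$, set $\delta_i=L_i/\eta_{t_i}$ and $p_i=p(\delta_i)$. Stop if $t_i+p_i>S$. Otherwise, by scale invariance, the interval is folded at time $t_{i+1}=t_i+p_i$ about the point $\zeta_i=\eta_{t_i}\zeta(p_i)$. Keep the longer piece. It is mapped isometrically onto $[0,L_{i+1}]$, where
\[
L_{i+1}=\max\{\zeta_i,\ L_i-\zeta_i\}.
\]
At every stage $\delta_i\le L_0/\eta_S\le w_K/20$. By (\ref{eq:long}), $\delta_{i+1}\ge\delta_i/0.72$, and therefore $p_{i+1}\le p_i$.

\paragraph{Step 3: few distinct folding times occur.}
Suppose that the fold with index $i$ is carried out and that $p_{i-1}>p_i$. Then $\zeta(p_{i-1})<\delta_{i-1}\le\zeta(p_i)$. Consider the point $\eta_{t_i}\zeta(p_{i-1})\in(0,\zeta_i)$ at time $t_i$. At time $t_{i+1}$, its image lies in $(0,\zeta_i)\subseteq(0,L_{i+1})$. It reaches zero at time $t_i+p_{i-1}$. Hence $p_{i+1}\le p_{i-1}-p_i$. Together with $p_{i+1}\le p_i$, this gives $p_{i+1}\le p_{i-1}/2$.

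In the decreasing list of distinct values of $p_i$, each value is therefore at most half of the value two places earlier. The folds carried out have $p_i\le S$, so they involve at most $2\log S+2$ distinct values.

\paragraph{Step 4: each value costs a constant factor.}
Suppose that $p_a=p_{a+1}=\dots=p_b$. By (\ref{eq:long}), $\zeta_{i+1}\le0.36\,\zeta_i$ for $a\le i<b$. Since $L_{a+1}\ge\max\{\zeta_a,L_a/2\}$,
\[
L_{b+1}\ge L_{a+1}-\sum_{i=a+1}^b\zeta_i\ge L_{a+1}-\frac9{16}\zeta_a\ge\frac7{16}L_{a+1}\ge\frac{L_a}5 .
\]
The final length is thus at least $5^{-2\log S-2}L_0\ge L_0/(25S^5)$. The corresponding subinterval of $[0,L_0]$ is mapped isometrically into $[0,\infty)$ at every time $t\le S$. The orbit of its midpoint therefore satisfies
\[
x_t\ge\frac{L_0}{50S^5}=\frac{w_K(1-\rho)}{32000\,S^5}\ge\frac{1-\rho}{2^{16}S^5\ks}\qquad\text{for all }t\le S .
\]
This completes the proof of Lemma~\ref{lem:orbit}.

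\end{document}
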